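# ADAPTIVE ESTIMATION IN LINEAR MODELS WITH ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

## Sharp bounds on the dimension for symmetric errors

The mean vector of a linear model with $n$ observations is estimated under quadratic loss. The errors are i.i.d. with a fixed unknown symmetric density having finite Fisher information and fourth moment. An estimator is called adaptive if, asymptotically and uniformly over designs, its risk per observation does not exceed the known-density minimax risk after an arbitrarily small fraction of the observations has been deleted at random. Adaptation over all designs of rank at most $p_n$ is possible if and only if $p_n=o(n)$. For characteristic functions without zeros it is possible up to rank $\kappa n$ if and only if $\kappa<2/3$. For laws determined by their moments it is possible for every rank. If no deletion is allowed, it is possible if and only if $p_n$ is bounded.

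## 1. INTRODUCTION

Víšek [22] estimates regression coefficients by maximizing a kernel estimate of the likelihood. His reason was that an earlier adaptive estimator loses efficiency as soon as the dimension exceeds one. As in the theorems of Stone [20] and Bickel [5], the dimension in [22] is fixed and no observation is influential. We ask up to which dimension an unknown symmetric error density costs nothing, *if nothing at all is assumed about the design*.

The answer contains the unexpected constant $2/3$. For errors with finite Fisher information and fourth moment, and with adaptation in the sense of Definition 1, Theorems 1 and 2 give the following.

| Further assumption on the error law | Adaptation is possible | Adaptation is impossible |
|---|---|---|
| none | $p_n/n\to0$ | $\limsup p_n/n>0$ |
| characteristic function has no zero | $\limsup p_n/n<2/3$ | $p_n\ge 2n/3$ infinitely often |
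| determined by its moments | all $p_n\le n$ | never |

One estimator gives all the positive statements. The benchmark is the risk of Pitman's estimator, since the information bound need not be attainable for such designs. Efficiency is measured by the number of observations needed. Theorem 3 shows that this is essential: for unbounded $p_n$, however slowly growing, no estimator keeps the plain ratio of risks below a constant independent of the error law.

The closest results known to us are the following. In fixed dimension, Feng, Kao, Xu and Samworth [11] adapt within convex $M$-estimators. For Gaussian designs of proportional dimension and a known error law, optimal risks are found in [1] and [3]. Compton and Schramm [8] treat sub-Gaussian random designs and mixtures of $k$ symmetric log-concave densities. They match an oracle having $n/(k\,\mathrm{polylog}\,n)$ observations. Their bounds hold in finite samples and need no Fisher information. Ours are asymptotic, but the oracle keeps a fraction $1-c$ of the observations for any $c>0$, and the design is arbitrary.

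Mammen [17] showed that residuals misrepresent the error law in high dimension. Recovering that law from residuals is a classical characterization problem [4, 13, 14], and our example at $2/3$ rests on Linnik's idea of log-periodic perturbations. Fan, Shen, Wang and Wu [10] recover a sub-Gaussian prior from moments in a related model; the easy part (iii) of Lemma 3 is of that kind.

The main steps are Lemmas 3 and 7. The first identifies the error law from any subspace of residuals of relative dimension above $1/3$. The second says that a rough knowledge of the law suffices, with a tolerance independent of $n$ and of the design. The results are pointwise in the error law. We claim neither a rate nor a practical algorithm.

## 2. NOTATIONS

Let
$$Y=\theta+e,\qquad \theta=X\beta ,$$
where $X$ is a fixed matrix with $n$ rows and rank $p\ge1$, and $e_1,\dots,e_n$ are i.i.d. with law $G$. Let $V$ be the column space of $X$, and let $P$ and $Q$ be the projections on $V$ and $V^\perp$. For a set $S$ of rows, $X_S,V_S,Q_S,e_S$ refer to the model consisting of these rows.

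Let $\mathcal G$ be the set of symmetric laws with finite fourth moment. For $G\in\mathcal G$ we write $\sigma^2(G)$, $M(G)$ and $\varphi_G$ for the variance, fourth moment and characteristic function. We give $\mathcal G$ the quadratic Wasserstein metric $d$. Then $M$ is lower semicontinuous and $\mathcal G_k=\{M\le k\}$ is compact. Put
$$\Phi_a(G)=\mathsf E\cos\langle a,e\rangle=\prod_j\varphi_G(a_j).$$
An optimal coupling gives $|\Phi_a(G)-\Phi_a(F)|\le\|a\|\,d(G,F)$. We also use $\mathsf E\langle a,e\rangle^4\le3M(G)\|a\|^4$.

Differential entropy, mutual information and Kullback–Leibler divergence are denoted by $h$, $\mathrm{MI}$ and $\mathrm{KL}$. Further,
$$\mathrm{mmse}(Z\mid A)=\mathsf E\|Z-\mathsf E[Z\mid A]\|^2,\qquad \mathrm{Risk}(T,X,G)=\sup_{\theta\in V}\mathsf E\|T(Y)-\theta\|^2 .$$
An estimator is *equivariant* if $T(Y+v)=T(Y)+v$ for $v\in V$. Its risk may be computed at $\theta=0$.

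If the vector $e$ has a known density with finite second moments, Pitman's estimator $Y-\mathsf E[e\mid Qe]$ is minimax, whether or not the coordinates are independent [15]. The minimax risk for known $G$ is therefore
$$R(X,G)=\mathrm{mmse}(e\mid Qe).$$

For $i\notin S$ let $r_i(S)=\mathrm{mmse}(e_i\mid Q_{S\cup\{i\}}e_{S\cup\{i\}})$. It decreases as $S$ grows. For $0\le c<1$, let $S$ contain each row independently with probability $1-c$, and put
$$R_c(X,G)=\frac{\mathsf E\,R(X_S,G)}{1-c}=\sum_i\mathsf E\,r_i(S\setminus\{i\}).\tag{1}$$

## 3. ASSUMPTIONS

**Condition A.** The law $G\in\mathcal G$ has an absolutely continuous density $g$ with finite Fisher information $I=I(g)$.

**Condition B.** The function $\varphi_G$ has no real zero.

**Condition C.** All moments of $G$ are finite and they determine $G$.

Condition B holds for infinitely divisible laws and normal scale mixtures. Condition C holds when an exponential moment is finite. Under Condition A,
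$$p/I\le R=R_0\le R_c\le\sigma^2n.\tag{2}$$
Indeed, for $\psi=-g'/g$ applied coordinatewise, $\mathsf E[P\psi(e)\mid Qe]=0$, $\mathsf E\langle e,P\psi(e)\rangle=p$ and $\mathsf E\|P\psi(e)\|^2=pI$. The first inequality follows by Cauchy–Schwarz.

**Definition 1.** Let $1\le p_n\le n$. An estimator $T$, defined for every design, is *adaptive at $G$ up to rank $p_n$* if for every $c\in(0,1)$
$$\limsup_{n\to\infty}\ \sup_{X:\ 1\le p\le p_n}\frac{\mathrm{Risk}(T,X,G)}{R_c(X,G)}\le1.\tag{3}$$
It is *strictly adaptive* if (3) holds for $c=0$.

**Remark 1.** Suppose the rows are i.i.d. and nonzero, and let $\bar r(m)$ be the expected minimax risk per observation for $m$ rows and known $G$. Then $\bar r$ decreases, and $\mathsf ER_c/n=\mathsf E\,\bar r(1+\mathrm{Bin}(n-1,1-c))$. So an adaptive estimator has risk per observation at most $(1+o(1))\,\bar r(\lfloor(1-c)n\rfloor)$ for every $c\in(0,1)$. This is relative efficiency one in the sense of sample sizes.

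## 4. DEFINITION OF ESTIMATOR

We determine a set of laws compatible with the residuals and use a minimax estimator for that set.

Fix an integer $k$. By the Arzelà–Ascoli theorem, the functions $\Phi_a$ on $\mathcal G_k$ with $\|a\|\le k$ can be divided into $J=J(k)$ classes of uniform diameter at most $1/k$. The number $J$ does not depend on $n$. Put $N=16J^2k^{13}$, and take for $k=k_n$ the largest integer with $JN\le\sqrt n$. Then $k_n\to\infty$. For the finitely many $n$ with no such $k$, use least squares.

Call a class *rich* if it contains $\Phi_{a^1},\dots,\Phi_{a^N}$ for some pairwise orthogonal nonzero $a^l\in V^\perp$ with $\|a^l\|\le k$. For each rich class $j$ fix such vectors and put
$$Z_j=\frac1N\sum_l\cos\langle a^l,Y\rangle,\qquad z_j(F)=\frac1N\sum_l\Phi_{a^l}(F).$$
Let $U$ be uniform on $\{0,1/N,\dots,(N-1)/N\}$ and independent of the data. For a vector $z=(z_j)$ define
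$$\mathcal D(z,U)=\{F\in\mathcal G_k:\ \lfloor kz_j(F)+U\rfloor=\lfloor kz_j+U\rfloor\text{ for all rich }j\},$$
$$\mathcal C(z,U)=\Big\{F\in\mathcal D(z,U):\ M(F)\le\inf_{\mathcal D(z,U)}M+\frac n{n-p}\Big\},$$
with $n/0=\infty$. For a given design only finitely many sets $\mathcal C$ occur. For each nonempty one choose an equivariant $V$-valued estimator $T_{\mathcal C}$ minimizing, to within $1/n$,
$$\sup_{F\in\mathcal C}\{\mathrm{Risk}(T,X,F)-\sigma^2(F)p\}.\tag{4}$$
Put $T_\emptyset=PY$.

**Definition 2.** Project $T_{\mathcal C(Z,U)}(Y)$ on the ball $\{v\in V:\|v-PY\|\le k\sqrt p\}$. The estimator $\hat\theta$ is the average of the result over $U$.

**Remark 2.** The estimator is equivariant. Random rounding, a device used for instance in [12], makes the selected set independent of the sample with high probability.

## 5. PRELIMINARIES

Throughout this section $G$ satisfies Condition A.

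**Assertion 1.** Let $Z,Z'$ be real variables with fourth moments at most $B$. If the laws of $(Z,A)$ and $(Z',A')$ are within $\Delta$ in total variation, then
$$|\mathrm{mmse}(Z\mid A)-\mathrm{mmse}(Z'\mid A')|\le5\sqrt{B\Delta}.$$
Moreover, the laws of $e$ and $e+v$ are within $\sqrt I\,\|v\|$ in total variation.

Proof. Truncating $\mathsf E[Z\mid A]$ at $\pm L$ adds at most $B/L^2$ to its risk. By a maximal coupling, using the truncated rule for $(Z',A')$ adds at most $2\sqrt{B\Delta}+2L^2\Delta$. Take $L^2=\sqrt{B/\Delta}$. For the last statement, the derivative of the density of $e$ along $v$ has $L^1$ norm at most $\sqrt I\,\|v\|$. □

**Assertion 2** (contraction, see [18]). If the functions $D_i$ are $L_i$-Lipschitz and the $\epsilon_i$ are independent random signs, then for any function $H$ on $V$
$$\mathsf E\sup_{v\in V}\Big\{\sum\epsilon_iD_i(v_i)+H(v)\Big\}\le\mathsf E\sup_{v\in V}\Big\{\sum\epsilon_iL_iv_i+H(v)\Big\}.$$

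Proof. Condition on all signs but $\epsilon_i$, and absorb the other terms in $H$. The mean is $\frac12\sup_{v,v'}\{D_i(v_i)-D_i(v_i')+H(v)+H(v')\}$. Bound the difference by $L_i|v_i-v_i'|$, and drop the absolute value by symmetry in $v,v'$. Repeat for each $i$. □

**Assertion 3** (Nyman [19], see also [6]). Suppose that the Laplace transforms of a family of functions in $L^1(0,\infty)$ have no common zero in $\mathrm{Re}\,z\ge0$, and that there is no interval $(0,\varepsilon)$ on which all the functions vanish. Then their right translates span a dense subspace of $L^1(0,\infty)$.

**Lemma 1.** If $G\in\mathcal G_k$, then $\mathsf P\{\mathcal C(Z,U)\ne\mathcal C(z(G),U)\}\le k^{-3}$. Further, there is a subspace $W\subset V^\perp$ with $\dim W\ge n-p-\sqrt n$ such that
$$|\Phi_a(F)-\Phi_a(G)|\le3/k\quad\text{for all }F\in\mathcal D(z(G),U),\ a\in W,\ \|a\|\le k.\tag{5}$$

Proof. Let $H(e)=\sum_l\cos\langle a^l,e\rangle$ and $c_i=\sum_l(a^l_i)^2$. Orthogonality gives $\|\nabla H\|^2\le Nk^2$ and $|\partial_i^2H|\le c_i\le k^2$. Also $\sum c_i\le Nk^2$. Let $e^{(i)}$ be $e$ with its $i$th coordinate replaced by zero. The Efron–Stein inequality and Taylor's formula give
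$$\mathrm{var}\,H\le\sum_i\mathsf E\big(H(e)-H(e^{(i)})\big)^2\le4\sigma^2\mathsf E\|\nabla H\|^2+5M(G)\sum c_i^2\le9Nk^5 .$$
The roundings of $Z_j$ and $z_j(G)$ therefore differ with probability at most $3k^{7/2}N^{-1/2}+1/N\le k^{-3}/J$. This proves the first statement.

For each class that is not rich, take a maximal orthogonal family of nonzero vectors of $V^\perp$, of norm at most $k$, belonging to it. Let $W$ be the orthogonal complement in $V^\perp$ of these at most $JN$ vectors. By maximality, every nonzero $a\in W$ with $\|a\|\le k$ belongs to a rich class. This gives (5). □

For a subspace $W\subset\mathbb R^n$, let $q_j$ be the projection of the $j$th unit vector on $W$. Then $\langle q_j,a\rangle=a_j$ for $a\in W$, and $\sum\|q_j\|^2=\dim W$. Angles below are angles between lines.

**Lemma 2.** Let $\kappa>1/3$, and choose $\alpha\in(0,\pi/4)$ with $3\kappa\cos^22\alpha>1$. If $\dim W\ge\kappa n$, there is an $i$ with $\|q_i\|^2>1/3$ such that at most one other nonzero $q_j$ lies within angle $\alpha$ of $q_i$.

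Proof. Suppose not. Among the indices with $\|q_i\|^2>1/3$ choose a maximal set of *centres* whose mutual angles exceed $2\alpha$. Assign each nonzero $q_j$ lying within $2\alpha$ of some centre to a nearest centre.

Each group has at least three members. Its sum of squared norms is at most $1/\cos^22\alpha$, because $\sum_j\langle q_j,\omega\rangle^2=1$ for a unit vector $\omega\in W$. Every unassigned vector has squared norm at most $1/3$. Hence $\dim W\le n/(3\cos^22\alpha)<\kappa n$, a contradiction. □

**Lemma 3.** Let $F\in\mathcal G$. Suppose that, along a sequence of values of $n$, the subspaces $W_n\subset\mathbb R^n$ satisfy $\dim W_n/n\to\kappa$ and
$$\sup\{|\Phi_a(F)-\Phi_a(G)|:\ a\in W_n,\ \|a\|\le L\}\to0\quad\text{for every }L.$$
Then $F=G$ in each of the following cases:

(i) $\kappa=1$;

(ii) $\kappa>1/3$ and $G$ satisfies Condition B;

(iii) $\kappa>0$ and $G$ satisfies Condition C.

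Proof. We pass to subsequences freely. For an index $i$ depending on $n$, put $\omega=q_i/\|q_i\|$, so that $\omega_i=\|q_i\|$. In (i) and (iii) choose $i$ with $\|q_i\|$ maximal.

(i) Here $\omega_i\to1$, so $\Phi_{t\omega}(F)\to\varphi_F(t)$ and $\Phi_{t\omega}(G)\to\varphi_G(t)$.

(iii) Let $e'$ have i.i.d. coordinates with law $F$. We may assume that $\omega_i\to\omega_*>0$ and that $\sum_{j\ne i}\omega_je_j'$ converges in law. Then $\langle\omega,e'\rangle$ and $\langle\omega,e\rangle$ have a common limit law. It has all moments, and it is the law of $\omega_*e_1'$ plus an independent variable. So $F$ has all moments.

The cumulants of the two sums now have the same limits. The cumulant of order $2m$ is that of one error times $\sum_j\omega_j^{2m}$, and this factor stays away from zero. Thus $F$ and $G$ have the same moments.

(ii) Choose $i$ by Lemma 2. Since $\Phi_{t\omega}=1-\sigma^2t^2/2+O(t^4)$ uniformly in $n$, the variances of $F$ and $G$ agree. Let $T\le\infty$ be the first positive zero of $\varphi_F$. On $(-T,T)$ put $\Delta=\log\varphi_F-\log\varphi_G$. Then $\Delta(t)=O(t^4)$ at zero. It suffices to prove $\Delta=0$, for then Condition B forces $T=\infty$.

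We first pass to a limit configuration in the plane. Order the indices $j_1,j_2,\dots$ by decreasing $|\omega_j|$, and put $\bar q_j=q_j-\omega_j\omega$. We may assume that $\omega_{j_k}\to x_k$ and $\langle\bar q_{j_k},\bar q_{j_l}\rangle\to\Gamma_{kl}$ for all $k,l$. If $x_k\ne0$ and $\Gamma_{kk}=0$, the angle between $q_{j_k}$ and $q_i$ tends to zero. So there are at most two such $k$. There is at least one, since $i\in\{j_1,j_2\}$.

Choose $\gamma_l\in[0,2^{-l}]$ so that $y_k=\sum_l\gamma_l\Gamma_{kl}\ne0$ whenever $\Gamma_{kk}>0$. Independent uniform choices do this almost surely. The vector $\omega'=\sum_l\gamma_l\bar q_{j_l}\in W_n$ has norm at most one, and $\omega'_{j_k}\to y_k$.

Reorder the points $(\omega_j,\omega_j')$ by decreasing norm, so that the $k$th has squared norm at most $2/k$. Pass to limits $b_k\in\mathbb R^2$. Then $\sum\|b_k\|^2\le2$. The limits with nonzero first coordinate are the points $(x_k,y_k)$ with $x_k\neq0$. Hence *exactly one or two nonzero $b_k$ lie on the horizontal axis*.

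Apply the hypothesis to linear combinations of $\omega$ and $\omega'$. Both products $\Phi_a$ stay away from zero when $\|a\|$ is bounded and $\max|a_j|$ stays below a number less than $T$. Taking logarithms and using dominated convergence, we obtain
$$\sum_k\Delta(\langle b_k,x\rangle)=0\quad\text{whenever }x\in\mathbb R^2,\ \max_k|\langle b_k,x\rangle|<T.\tag{6}$$

Next, there is no $z$ with $\mathrm{Re}\,z\ge2$ such that
$$\sum_k|\langle b_k,x\rangle|^z=0\quad\text{for all }x\in\mathbb R^2.\tag{7}$$
Such a $z$ could not be real. For nonreal $z$, the numbers
$$\int_{-\pi/2}^{\pi/2}\cos^z\vartheta\,\cos 2m\vartheta\,\mathrm d\vartheta=\frac{\pi\,2^{-z}\,\Gamma(z+1)}{\Gamma(1+z/2+m)\,\Gamma(1+z/2-m)},\qquad m\in\mathbb Z,$$
are all nonzero. Consider the finite complex measure that puts mass $\|b_k\|^z$ at the direction of $b_k$ modulo $\pi$. By (7) all its Fourier coefficients vanish, so it is zero. But its horizontal mass has the form $u^z$ or $u^z+v^z$ with $u,v>0$. The latter could vanish only if $|u^z|=|v^z|$, that is $u=v$, and then it equals $2u^z\ne0$. This excludes (7).

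Finally, fix $0<T'<T$. The function $D(s)=\exp(2s)\Delta(T'\exp(-s))$ is bounded and continuous on $[0,\infty)$. For $x$ with $\max_k|\langle b_k,x\rangle|=1$, write the nonzero numbers $|\langle b_k,x\rangle|$ as $\exp(-s_k)$ and put
$$f_x(s)=\sum_k\exp(-2s_k)\exp(-(s-s_k))\,1\{s\ge s_k\}.$$
This function is integrable and positive on $(0,\infty)$. By (6), $D$ annihilates all its right translates. Its Laplace transform is $(1+z)^{-1}\sum_k|\langle b_k,x\rangle|^{2+z}$. Since (7) is impossible, Assertion 3 gives $D=0$. □

We turn to the use of an approximately known error law. Let $\xi_i$ be i.i.d. logistic variables independent of everything else. For $0<b\le1$ put $\zeta=e+b\xi$, and let $f$ be the density of $\zeta_1$. The logistic density $w$ satisfies $|w^{(j)}|\le Cw$ for $j\le3$, which is the property required of the kernel in [22]. The density $f$ inherits it, so the first three derivatives of $\ell=\log f$ are bounded.

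Let $\pi_g(\cdot\mid y)$ be the probability measure on $V$ with density proportional to $\prod g(y_i-v_i)$. Define $\pi_f$ likewise.

**Lemma 4.** For every $\gamma>0$ there is $b$ such that, for all $n$ and $V$,
$$\mathsf E\,\mathrm{KL}\big(\pi_g(\cdot\mid e)\,\|\,\pi_f(\cdot\mid\zeta)\big)\le\gamma p.$$

Proof. Draw $v$ from $\pi_g(\cdot\mid e)$, independently of $\xi$. Then $e-v$ has the law of $e$. The density of $\pi_g(\cdot\mid e)$ at $v$ is the conditional density of $Pe$ given $Qe$, evaluated at $e-v$. The same holds for $f$ and $\zeta$. So the left side equals $h(P\zeta\mid Q\zeta)-h(Pe\mid Qe)$. These entropies are finite, since the densities of $e,\zeta,Qe,Q\zeta$ are bounded and have second moments.

Let $A\sim N(0,\tau P)$ be independent of $(e,\xi)$. We have
$$\mathrm{MI}(A;A+e)=h(A+Pe\mid Qe)-h(Pe\mid Qe),$$
and $0\le h(A+Pe\mid Qe)-h(A)\le p\sigma^2/(2\tau)$. The corresponding relations hold for $\zeta$. Hence the quantity of interest is at most
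$$\mathrm{MI}(A;A+e)-\mathrm{MI}(A;A+\zeta)+p\,\mathrm{var}(\zeta_1)/(2\tau).$$
Fix $\tau$ so that the last term is at most $\gamma p/2$ for all $b\le1$. The remaining difference equals $\mathrm{MI}(A;A+e\mid A+\zeta)$. By subadditivity of entropy it is at most
$$\sum_i\{h(A_i+e_i\mid A_i+\zeta_i)-h(e_i\mid\zeta_i)\}=\sum_i\{\mathrm{MI}(A_i;A_i+e_i)-\mathrm{MI}(A_i;A_i+\zeta_i)\}.$$
By de Bruijn's identity [2], this is
$$\frac12\sum_i\int_0^{\tau P_{ii}}\{I(g*N(0,t))-I(f*N(0,t))\}\,\mathrm dt.$$

Fisher information is weakly lower semicontinuous and does not increase under convolution. The first term of the integrand is continuous on $[0,\tau]$. So the integrand is upper semicontinuous in $(b,t)\in[0,1]\times[0,\tau]$, and it vanishes at $b=0$. Its supremum over $t$ therefore tends to zero with $b$. Since $\sum P_{ii}=p$, the lemma follows. □

**Lemma 5.** For every $\gamma>0$ there are $b,\lambda,\delta>0$ with the following property. Let $(e_i,e_i')$ be i.i.d. pairs with $e_i\sim G$, $e_i'$ symmetric and $\mathsf E(e_i-e_i')^2\le\delta^2$. Let $\nu(\cdot\mid y)$ be the probability measure on $V$ with density proportional to
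$$\exp(-2\lambda\|v-Py\|^2)\prod_if(y_i-v_i).$$
Then, for all $n$ and $V$,
$$\mathsf E\,\mathrm{KL}\big(\pi_g(\cdot\mid e)\,\|\,\nu(\cdot\mid e'+b\xi)\big)\le\gamma p.$$

Proof. Choose $b$ by Lemma 4 for $\gamma/2$. Let $K$ bound $|\ell''|$ and $|\ell'''|$, and let $\delta\le\min(1,\lambda/K)$. Put $\zeta'=e'+b\xi$ and
$$D_i(u)=\ell(\zeta_i-u)-\ell(\zeta_i)-\ell(\zeta_i'-u)+\ell(\zeta_i').$$
This function is Lipschitz with constant $L_i=K|e_i-e_i'|$. By symmetry of the errors, $\mathsf ED_i$ is even. Its second derivative is at most $K\delta$ in modulus, so $|\mathsf ED_i(u)|\le\lambda u^2/2$.

Symmetrize with independent copies $D_i^*,L_i^*$ and apply Assertion 2. For either sign,
$$\mathsf E\sup_{v\in V}\Big\{\pm\sum(D_i-\mathsf ED_i)(v_i)-\frac\lambda2\|v\|^2\Big\}\le\frac{p\,\mathsf E(L_1+L_1^*)^2}{2\lambda}\le2\lambda p.$$
Thus $\Xi=\sup_{v\in V}\{|\sum D_i(v_i)|-\lambda\|v\|^2\}$ has mean at most $4\lambda p$.

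The density of $\nu(\cdot\mid\zeta')$ with respect to $\pi_f(\cdot\mid\zeta)$ is proportional to $\exp(-H)$, where $H(v)=\sum D_i(v_i)+2\lambda\|v-P\zeta'\|^2$. We have
$$-\Xi-2\lambda\|P\zeta'\|^2\le H(v)\le\Xi+5\lambda\|v\|^2+4\lambda\|P\zeta'\|^2 .$$
Consequently $\log(\mathrm d\pi_f/\mathrm d\nu)(v)\le2\Xi+5\lambda\|v\|^2+6\lambda\|P\zeta'\|^2$. For $v$ drawn from $\pi_g(\cdot\mid e)$ we have $\mathsf E\|v\|^2\le4\sigma^2p$. So the mean divergence is at most $\gamma p/2+C\lambda p$, with $C$ depending only on $G$. Take $\lambda$ small. □

A divergence of order $\gamma p$ does not make two posterior means close when $p$ is large. We shall use the deleted observations to bridge this gap.

Fix $S$ and $i\notin S$. If row $i$ is a combination of the rows in $S$, then $\theta_i=\langle l_i,\theta_S\rangle$ for a unique $l_i\in V_S$. Put
$$s_i=\|l_i\|^2,\qquad t_i=\frac{s_i}{1+s_i},\qquad u_i=-\langle l_i,e_S\rangle,\qquad d_i=Y_i-\langle l_i,Y_S\rangle=e_i+u_i .$$
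Otherwise put $s_i=\infty$ and $t_i=1$. In both cases $t_i$ is the leverage of row $i$ in $X_{S\cup\{i\}}$.

When $s_i<\infty$, the residuals of $S\cup\{i\}$ are equivalent to $(Q_Se_S,d_i)$. Let $\mu_i$ be the conditional law of $u_i$ given $Q_Se_S$. A *rule* is a function $a$ used to estimate $\theta_i$ by $Y_i-a(d_i)$. Its risk given $u_i=u$ is
$$\rho_a(u)=\mathsf E(a(u+e_1)-e_1)^2.$$

**Lemma 6.** For every $\varepsilon>0$ there are $\eta\in(0,1)$, a finite set $\mathcal A_0\subset\mathbb R$ and a finite set $\mathcal A_1$ of real trigonometric polynomials such that the following holds for all $X,S,i$.

(a) If $s_i>1/\eta$, then $\sigma^2\le r_i(S)+\varepsilon t_i$.

(b) If $0<s_i\le\eta$, allow the rules $a(y)=y-\alpha\sqrt{s_i}$ with $\alpha\in\mathcal A_0$. If $\eta<s_i\le1/\eta$, allow the rules in $\mathcal A_1$. In both cases
$$\mathsf E\min_a\int\rho_a\,\mathrm d\mu_i\le r_i(S)+\varepsilon t_i.\tag{8}$$

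(c) For each allowed rule there is a function $L_a$ such that, with $\Lambda_a(u)=\mathsf EL_a(u+e_1)$, the difference $\rho_a-\Lambda_a$ does not depend on $a$. In the first case $L_a(y)=\alpha^2s_i-2\alpha\sqrt{s_i}\,y$. In the second case $L_a$ is a trigonometric polynomial depending only on $a$ and $G$.

Proof. (a) If $s_i=\infty$, then $r_i(S)=\sigma^2$. Otherwise $(l_i/s_i,1)\in V_{S\cup\{i\}}$, so the residuals are functions of $e_S-e_il_i/s_i$. Compare this vector with $e_S$, jointly with $e_i$. Assertion 1 gives
$$r_i(S)\ge\sigma^2-Cs_i^{-1/4}.\tag{9}$$
Since $t_i\ge1/2$, (a) holds for small $\eta$.

Let $0<s_i\le\eta$. Apply Assertion 1 to $Z=u_i/\sqrt{s_i}$, with the observations $(Q_Se_S,e_i+u_i)$ and $(Q_Se_S,e_i)$. It gives
$$\mathrm{mmse}(u_i\mid Q_Se_S)\le r_i(S)+Cs_i^{5/4}.$$
The fourth moment of $\mathsf E[Z\mid Q_Se_S]$ is at most $3M(G)$. Rounding it to a suitable fixed finite grid $\mathcal A_0$ thus has mean square error at most $\varepsilon/4$. Since $s_i\le2t_i$, (8) follows for small $\eta$. Here (c) holds with $\rho_a-\Lambda_a=u^2$. Now fix $\eta$.

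Let $\eta<s_i\le1/\eta$. Call $t$ *admissible* unless $\varphi_G(t)=0\ne\varphi_G'(t)$. Only countably many $t$ are excluded. For admissible $t$, with $0/0=0$,
$$\mathsf E\,e_1\exp(\mathrm it(u+e_1))=-\mathrm i\,\frac{\varphi_G'(t)}{\varphi_G(t)}\,\mathsf E\exp(\mathrm it(u+e_1)).$$
So for each real trigonometric polynomial $a$ with admissible frequencies there is another one, $a^\sharp$, with $\mathsf E\,e_1a(u+e_1)=\mathsf Ea^\sharp(u+e_1)$ for all $u$. Then $L_a=a^2-2a^\sharp$ gives (c), with $\rho_a-\Lambda_a=\sigma^2$. By uniqueness of Fourier transforms, these polynomials are dense in $L^2$ of any probability measure.

For a law $\mu$ on $\mathbb R$, the Bayes risk is
$$r(\mu)=\inf_a\int\rho_a\,\mathrm d\mu=\sigma^2-\int\frac{((xg)*\mu)^2}{g*\mu}\,\mathrm dy ,$$
and $r_i(S)=\mathsf E\,r(\mu_i)$. The functions $g,xg,x^2g$ are bounded and continuous, since their derivatives are integrable. The last integrand is at most $(x^2g)*\mu$, whose integral is always $\sigma^2$. Generalized dominated convergence shows that $r$ is weakly continuous.

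The sets $\{\mu:\int\rho_a\mathrm d\mu<r(\mu)+\varepsilon\eta/4\}$, with $a$ as above, are therefore open and cover all laws. Finitely many of them cover the compact set $\{\mu:\int u^2\mathrm d\mu\le L\}$. Let $\mathcal A_1$ consist of the corresponding polynomials and of $a=0$, whose risk is $\sigma^2$. The law $\mu_i$ falls outside the compact set with probability at most $\sigma^2/(\eta L)$. As $t_i\ge\eta/2$, a large $L$ gives (8). □

**Lemma 7.** For all $c\in(0,1)$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For every $n$ and $X$ there is an equivariant $V$-valued estimator $T$ such that
$$\mathrm{Risk}(T,X,F)\le R_c(X,G)+\varepsilon p\quad\text{for all }F\in\mathcal G\text{ with }d(F,G)\le\delta.$$
For designs of rank at most $p_0$ this also holds with $c=0$, and $\delta$ then depends on $p_0$.

Proof. Our estimators will be equivariant, so let $\theta=0$. The data are $Y=e'$, with i.i.d. coordinates of law $F$. Couple them optimally with unobserved $e_i\sim G$. Primes mark quantities computed from $e'$, while $\mu_i,\rho_a,\Lambda_a$ always refer to $G$. Apply Lemma 6 with $\varepsilon$. Constants $C$ depend only on $G$ and $\varepsilon$, and $\delta\le1$.

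*Construction for fixed $S$.* Apply Lemma 5 to $V_S$, with a $\gamma$ to be chosen. Put $\nu=\nu(\cdot\mid Y_S+b\xi_S)$ and $\pi=\pi_g(\cdot\mid e_S)$. Only $\nu$ is observable.

We estimate $\theta_i$ for $i\notin S$. If $s_i=0$, use $T_i^S=0$, which is exact. If $s_i>1/\eta$, use $T_i^S=Y_i$. Its risk is at most $r_i(S)+(\varepsilon+C\delta)t_i$. Let $S'$ be the set of the remaining indices outside $S$.

For $i\in S'$, write $\boldsymbol L_i(y)$ and $\boldsymbol\Lambda_i(u)$ for the vectors $(L_a(y))_a$ and $(\Lambda_a(u))_a$ over the allowed rules. Let $K\ge2$ bound their length. For a vector $x$, let $\mathrm{sm}_i(x)$ be the probability vector proportional to $\exp(-x_a\log K/(\varepsilon t_i))$. Then
$$\langle\mathrm{sm}_i(x),x\rangle\le\min_ax_a+\varepsilon t_i,\qquad\|\mathrm{sm}_i(x)-\mathrm{sm}_i(x')\|_1\le Ct_i^{-1}\|x-x'\|_\infty.\tag{10}$$
Fix an integer $m$ and $\kappa>0$. For $\omega=(v^1,\dots,v^m)\in V_S^m$ put
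$$q_i(\omega)=\mathrm{sm}_i\Big(\frac1m\sum_j\boldsymbol\Lambda_i(\langle l_i,v^j-Y_S\rangle)\Big),\qquad H_i(\omega)=\langle q_i(\omega),\boldsymbol L_i(d_i')\rangle .$$
Let $w_i$ be the probability measure proportional to $\exp(-\kappa\sum_{j\in S',\,j<i}H_j)\,\nu^{\otimes m}$. Draw $\omega$ from $w_i$, draw a rule $\hat a_i$ from $q_i(\omega)$, and put $T_i^S=Y_i-\hat a_i(d_i')$. This combines exponential weighting [7] with Maurey's device of averaging $m$ draws.

*Elementary bounds.* On $S'$ the numbers $s_i$ and $t_i$ are comparable. So $\mathsf Eu_i^2\le Ct_i$ and $\mathsf E(u_i'-u_i)^2\le C\delta^2t_i$. The functions $L_a$ and $\Lambda_a$ are $C\sqrt{t_i}$-Lipschitz, and
$$\mathsf E\|\boldsymbol L_i(d_i')\|_\infty^2\le Ct_i,\qquad\mathsf E\|\boldsymbol\Lambda_i(u_i)\|_\infty^2\le Ct_i^2.\tag{11}$$
Let $a$ be a random allowed rule such that $(a,u_i,u_i')$ is independent of $(e_i,e_i')$. Then
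$$|\mathsf EL_a(d_i')-\mathsf E\Lambda_a(u_i)|+|\mathsf E(a(d_i')-e_i')^2-\mathsf E\rho_a(u_i)|\le C\delta t_i.\tag{12}$$
For $s_i\le\eta$ this holds because $L_a$ is affine, $\mathsf Ee_i'=0$, and the error of the rule is $u_i'-\alpha\sqrt{s_i}$. For $s_i>\eta$ it holds because $a$ and $L_a$ are bounded and Lipschitz, and $t_i\ge\eta/2$.

*Comparison with $\pi$.* Apply Hoeffding's lemma to each $\log\int\exp(-\kappa H_i)\,\mathrm dw_i$, add, and use the variational formula for $\mathrm{KL}$. For every outcome,
$$\sum_{i\in S'}\int H_i\,\mathrm dw_i\le\sum_{i\in S'}\int H_i\,\mathrm d\pi^{\otimes m}+\frac m\kappa\mathrm{KL}(\pi\|\nu)+\frac\kappa2\sum_{i\in S'}\|\boldsymbol L_i(d_i')\|_\infty^2.\tag{13}$$

If $\omega$ is drawn from $\pi^{\otimes m}$, the numbers $\langle l_i,v^j-Y_S\rangle$ are conditionally independent draws from $\mu_i$, shifted by $u_i'-u_i$. Put $\bar{\boldsymbol\Lambda}_i=\int\boldsymbol\Lambda_i\,\mathrm d\mu_i$. The argument of $\mathrm{sm}_i$ in $q_i(\omega)$ is then within $Ct_i(m^{-1/2}+\delta)$ of $\bar{\boldsymbol\Lambda}_i$ in $L^2$.

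The vector $\mathrm{sm}_i(\bar{\boldsymbol\Lambda}_i)$ is a function of $Q_Se_S$, and $\mathsf E[\boldsymbol\Lambda_i(u_i)\mid Q_Se_S]=\bar{\boldsymbol\Lambda}_i$. Hence (10) and (11) give
$$\mathsf E\langle q_i(\omega),\boldsymbol\Lambda_i(u_i)\rangle\le\mathsf E\min_a\int\Lambda_a\,\mathrm d\mu_i+\big(\varepsilon+C(m^{-1/2}+\delta)\big)t_i .$$

None of $w_i,q_i,\pi$ depends on $(e_i,e_i')$. So (12) applies to both sides of (13). Take expectations, add the term $\rho_a-\Lambda_a$, which is the same for all rules, and use (8) and Lemma 5. We obtain
$$\sum_{i\notin S}\mathsf E(T_i^S-\theta_i)^2\le\sum_{i\notin S}\big\{r_i(S)+\varepsilon't_i\big\}+\frac{m\gamma p}\kappa,\qquad\varepsilon'=2\varepsilon+C(m^{-1/2}+\delta+\kappa).$$

*Averaging over $S$.* Let $S$ be random as in (1). Let $T_i$ be the mean of $T_i^S$ over the auxiliary randomization and over $S$, conditionally on $i\notin S$. Leverages sum to the rank, so
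$$c^{-1}\mathsf E\sum_{i\notin S}t_i=\frac{\mathsf E\,\mathrm{rank}X_S}{1-c}\le\frac p{1-c}.$$
Jensen's inequality and (1) give
$$\mathrm{Risk}(T,X,F)\le R_c(X,G)+\frac{\varepsilon'p}{1-c}+\frac{m\gamma p}{c\kappa}.$$
Choose $m$ and $\kappa$, then $\gamma$, then $\delta$, and project $T$ on $V$. Since $\varepsilon$ was arbitrary, the first statement follows.

*Bounded rank.* Use $\nu$ and $\pi$ for the full design. Let $\Pi$ be the projection on the centred ball of radius $L$ in $V$, and take $PY+\int\Pi(v-PY)\,\nu(\mathrm dv)$, averaged over $\xi$. Pitman's estimator for the coupled data is $Pe+\int(v-Pe)\,\pi(\mathrm dv)$. By Lemma 5 and Pinsker's inequality, their $L^2$ distance is at most
$$C\big(\delta\sqrt{p_0}+L\sqrt{\gamma p_0}+p_0/L\big).$$
Choose $L$, then $\gamma$, then $\delta$. □

## 6. ADAPTIVITY

**Theorem 1.** Let $G$ satisfy Condition A. The estimator $\hat\theta$ is adaptive at $G$ up to rank $p_n$ in each of the following cases:

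(i) $p_n/n\to0$;

(ii) $\limsup p_n/n<2/3$ and Condition B holds;

(iii) $p_n=n$ and Condition C holds.

If $p_n$ is bounded, $\hat\theta$ is strictly adaptive at $G$.

Proof. We first remove the dependence of $\mathcal C$ on the data. If $\theta$ lies outside the ball of Definition 2, the loss is at most $4\|Pe\|^2$. Since $\mathsf E\|Pe\|^4\le3M(G)p^2$, this event contributes $O(p/k^2)$ to the risk. If $\theta$ lies in the ball, the projection does not increase the loss and makes it at most $4k^2p$. By Lemma 1,
$$\mathrm{Risk}(\hat\theta,X,G)\le\max_U\mathrm{Risk}(T_{\mathcal C(z(G),U)},X,G)+O(p/k).$$

Take any sequence of permitted designs and of values of $U$. Write $\mathcal D_n$ and $\mathcal C_n$ for the corresponding nonrandom sets. By (2), it suffices to prove
$$\mathrm{Risk}(T_{\mathcal C_n},X,G)\le R_c(X,G)+o(p)\tag{14}$$
along subsequences on which $p/n$ converges. Note that $G\in\mathcal D_n$ for large $n$.

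Suppose $p/n\to1$. Then $n/(n-p)\to\infty$, so $G\in\mathcal C_n$ eventually. Comparing with least squares in (4), we see that the risk is at most $\sigma^2p+1/n$. All but $o(n)$ leverages tend to one, so (9) gives $R(X,G)\ge(\sigma^2-o(1))n$. This proves (14).

Suppose $\lim p/n<1$. By (5), Lemma 3 and compactness, every sequence $F_n\in\mathcal D_n$ with bounded fourth moments converges to $G$. Apply this to near minimizers of $M$. Lower semicontinuity gives $\inf_{\mathcal D_n}M\to M(G)$. Since $n/(n-p)$ is bounded and at least one, $G\in\mathcal C_n$ eventually and
$$\sup_{F\in\mathcal C_n}d(F,G)\to0.$$
Insert the estimator of Lemma 7 into (4). For every $\varepsilon>0$ and large $n$,
$$\mathrm{Risk}(T_{\mathcal C_n},X,G)\le R_c(X,G)+\varepsilon p+p\sup_{F\in\mathcal C_n}|\sigma^2(F)-\sigma^2(G)|+1/n .$$
This proves (14). For bounded rank the same argument applies with $c=0$. □

## 7. SHARPNESS

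**Theorem 2.** (a) If $\limsup p_n/n>0$, there are two laws satisfying Condition A such that no estimator is adaptive at both up to rank $p_n$.

(b) If $p_n\ge2n/3$ for infinitely many $n$, there are two such laws that satisfy Conditions A and B.

In both cases the densities can be taken smooth and strictly decreasing on $(0,\infty)$.

Proof. Suppose that a block diagonal design has blocks with at most $k$ rows, taken from a fixed finite list. Suppose that the residuals of every block have the same law under $G$ and $F$. Suppose also that $\mathsf E[e\mid Qe]$ differs under the two laws on a number of blocks proportional to $n$.

Under the equal mixture of the two laws of $e$, the minimax risk is
$$\tfrac12R(X,G)+\tfrac12R(X,F)+\tfrac14\mathsf E\|\mathsf E_G[e\mid Qe]-\mathsf E_F[e\mid Qe]\|^2 .$$
Hence, for some $c_1>0$ and every $T$,
$$\mathrm{Risk}(T,X,G)+\mathrm{Risk}(T,X,F)\ge R(X,G)+R(X,F)+c_1n .$$
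By (1), $R_c\le R+kc\sigma^2n$ for such designs. In view of (2), inequality (3) fails for one of the laws when $c$ is small.

It remains to construct the laws and the blocks. Leftover rows receive one parameter each. Each density will be smooth, even, will vanish at infinity, and will satisfy
$$-g'(x)\asymp x(1+x)^{-8},\qquad x>0.\tag{15}$$
Then $g(x)\asymp(1+|x|)^{-6}$, and Condition A follows.

(a) Let $w_0$ be the convolution of $(\sin(x/8)/x)^8$ with $(1+x^2)^{-4}$. Let $g_0$ be the density proportional to $\int_{|x|}^\infty sw_0(s)\,\mathrm ds$. It satisfies (15), and its characteristic function $\varphi_0$ is supported in $[-1,1]$.

Choose $k\ge2$ with $2/(k+2)<\limsup p_n/n$, and let $T>3^k$. Take smooth real functions $A,B$ supported in $[-1,1]$ with $A'B\not\equiv AB'$. Put
$$\varphi_G(t)=\varphi_0(t)+\varepsilon A(|t|-2T)+\varepsilon B(2|t|-2T),$$
and define $\varphi_F$ by exchanging $A$ and $B$. The perturbations of $g_0$ are even Schwartz functions with integral zero. For small $\varepsilon$ we thus get densities satisfying (15).

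The first kind of block has the single column $v=(1,3,\dots,3^{k-1})$. Let $a\perp v$, and suppose $\Phi_a$ is nonzero for one of the laws. Then $|a_j-Tn_j|\le1$ with $n_j\in\{0,\pm1,\pm2\}$. The choice of $T$ forces $\sum v_jn_j=0$. Successive reduction modulo 3 gives $n_j=0$ for all $j$. So both products equal $\prod\varphi_0(a_j)$, and the residuals have the same law.

The second kind of block has the single column $(1,-2)$ and the residual $y=e_1+e_2/2$. Under both laws its characteristic function is
$$\varphi_0(t)\varphi_0(t/2)+\varepsilon^2(AB)(|t|-2T).$$
However, $\mathsf E\,e_1\exp(\mathrm ity)=-\mathrm i\varphi'(t)\varphi(t/2)$. Near $t=2T$ this equals $-\mathrm i\varepsilon^2(A'B)(t-2T)$ under $G$ and $-\mathrm i\varepsilon^2(AB')(t-2T)$ under $F$. So the conditional means differ. Use $\lfloor n/(k+2)\rfloor$ blocks of each kind.

(b) Let $\lambda=2^{-1/5}$ and $\omega=\pi/\log(1/\lambda)$. For $\eta,\varepsilon\in(0,1)$ put
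$$B_\pm(t)=|t|^5\big(1\pm\eta\cos(\omega\log|t|)\big),\qquad\varphi_\pm(t)=\exp\big(-t^2/2-\varepsilon B_\pm(t)\big).$$
We check that these are characteristic functions for small $\eta$ and $\varepsilon$. Write
$$\varphi_\pm=\exp(-t^2/2)\Big(1-\varepsilon B_\pm+\varepsilon^2B_\pm^2\int_0^1(1-s)\exp(-\varepsilon sB_\pm)\,\mathrm ds\Big).$$
Let $f_0+\varepsilon f_1+\varepsilon^2f_2$ be the corresponding decomposition of the inverse Fourier transform. Here $f_0$ is the standard normal density.

The transform of $f_2'$ has seven integrable derivatives, uniformly in $\varepsilon$. Also $f_2$ is even, with uniformly bounded second derivative. So $|f_2'(x)|\le Cx(1+x)^{-8}$ for $x>0$.

For $\mathrm{Re}\,z=5$, the derivative of the inverse transform of $|t|^z\exp(-t^2/2)$ has the classical asymptotic form
$$\pi^{-1}\Gamma(z+2)\sin(\pi z/2)\,x^{-z-2}(1+o(1)),\qquad x\to\infty.$$
Use this for $z=5$ and $z=5\pm\mathrm i\omega$. For a small fixed $\eta$, it gives $-f_1'(x)\asymp x^{-7}$ on a half-line $x\ge x_0$. On $[0,x_0]$ we have $-f_0'(x)\asymp x$ and $f_1'(x)=O(x)$. So (15) holds for small $\varepsilon$. Let $G$ and $F$ be the resulting laws. They satisfy Condition B.

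Take blocks with three rows and rank two whose residual is $y=e_1+\lambda e_2+\lambda e_3$. The function $\Delta=\log\varphi_+-\log\varphi_-$ satisfies
$$\Delta(t)+2\Delta(\lambda t)=0.$$
So $y$ has the same law under $G$ and $F$. Equality of the conditional means of $e_1$ would give $\varphi_+'/\varphi_+=\varphi_-'/\varphi_-$, which is false. With $\lfloor n/3\rfloor$ blocks the rank is $\lceil2n/3\rceil$. □

It remains to show that $c$ cannot be set to zero. The reason is that Pitman's risk can jump when the information increases slightly. Such jumps are known in compressed sensing (see [1]). We prove the version we need, using the pointwise information identity of [21].

**Lemma 8.** For every $K$ there is a symmetric finite normal mixture $g_0$, with a common variance and a positive characteristic function, having the following property. Let $g$ satisfy Condition A and $g_0/2\le g\le2g_0$, and let $\varrho>1$. Then there are $m$, an orthogonal projection $Q$ of $\mathbb R^m$ of rank less than $m$, and $s>0$ such that
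$$\Psi(s)\ge K\Psi(\varrho s)>0 .$$
Here $\Psi(s)=\mathrm{mmse}(e\mid Qe,y_s)$, the $e_j$ are i.i.d. with density $g$, and $y_s=se+B_s$ with an independent Brownian motion $B$ in $\mathbb R^m$.

Proof. Take a convolution power of the law with masses $\frac16,\frac23,\frac16$ at $-1,0,1$, high enough that all atoms are at most $1/100$. Let $g_0$ be its convolution with $N(0,\tau^2)$, where $\tau$ is small. Then $g\le1/(50\tau)$, and $\sigma^2$ is bounded independently of $\tau$ and $g$.

Let $q=\lceil\sqrt\tau\,m\rceil$. For large $m$ there is a $Q$ of rank $q$ with
$$\|Qx\|^2\ge\frac q{4m}\|x\|^2\quad\text{for all }x\in\mathbb Z^m,\ \|x\|^2\le\tau m.\tag{16}$$
Indeed, a uniformly random projection fails for a given $x$ with probability at most $\exp(-q/4)$ [9]. There are at most $\exp(C\tau\log(1/\tau)m)$ such $x$.

Along a subsequence of $m$, the functions $\Psi(s)/m$ converge to a nonincreasing function $\Psi_\infty(s)\le1/s$. We have
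$$h(e-Qe\mid Qe,y_s)\ge m\log(50\tau)-\frac q2\log(2\pi\mathrm e\sigma^2)-\frac{ms\sigma^2}2 .$$
The Gaussian bound on entropy gives, as $\tau\to0$,
$$\Psi_\infty(0+)\ge(1-o(1))\frac{(50\tau)^2}{2\pi\mathrm e}>54\tau^2 .$$

We claim that at continuity points $\Psi_\infty$ takes no value in $(54\tau^2,\tau/8)$. It must then jump across this interval at some $s_*>0$. Any $s$ with $s<s_*<\varrho s$ gives a limiting ratio of at least $1/(432\tau)$, which proves the lemma.

Let $\hat e_s=\mathsf E[e\mid Qe,y_s]$. Let $\mathcal I_s$ be the logarithm of the density of the law of $e$ given $(Qe,y_s)$ with respect to its law given $Qe$, evaluated at $e$. Itô's formula gives
$$\mathcal I_s=\int_0^s\langle e-\hat e_r,\mathrm dB_r\rangle+\frac12\int_0^s\|e-\hat e_r\|^2\,\mathrm dr.\tag{17}$$
Also, $\mathcal I_s$ is a signed sum of the log-densities of $B_s$, $Qe$ and $(Qe,y_s)$, each evaluated at its own variable. These are linear images of $(e,B_s)$. So the gradient of each log-density with respect to $(e,B_s)$ is a conditional mean of the score of $(e,B_s)$, and its mean square is $O(m)$.

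The density $g$, a bounded perturbation of $g_0$, satisfies a Poincaré inequality. By tensorization, $\mathrm{var}\,\mathcal I_s=O(m)$. The stochastic integral in (17) also has variance $O(m)$. Hence, for fixed $s'>s$,
$$A=\frac1{m(s'-s)}\int_s^{s'}\|e-\hat e_r\|^2\,\mathrm dr$$
has variance $O(1/m)$. Its mean lies between $\Psi(s')/m$ and $\Psi(s)/m$. Since $\hat e_r$ is a martingale,
$$\mathsf E\big(\sqrt A-\|e-\hat e_s\|/\sqrt m\big)^2\le(\Psi(s)-\Psi(s'))/m .$$
Let $m\to\infty$ and then $s'\downarrow s$. At a continuity point $s$ we obtain $\|e-\hat e_s\|^2/m\to\Psi_\infty(s)$ in probability.

Suppose that $\Psi_\infty(s)<\tau/8$ there. Let $e'$ be a conditionally independent copy of $e$ given $(Qe,y_s)$. Then $Qe'=Qe$, and $\|e-e'\|^2\le\tau m/2$ with probability tending to one.

Write $e=x+u$ and $e'=x'+u'$, where $x,x'$ are the nearest integer points. The $u_j$ are bounded, centred and independent, with variance at most $2\tau^2$. So, with probability tending to one, $\|u\|^2\le3\tau^2m$ and $\|Qu\|^2\le3\tau^2q$. The same holds for $u'$.

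On these events $\|x-x'\|^2\le\tau m$ and $\|Q(x-x')\|^2\le12\tau^2q$. By (16), $\|x-x'\|^2\le48\tau^2m$, and so $\|e-e'\|^2\le108\tau^2m$. The variables $\|e-e'\|^2/m$ are uniformly integrable with mean $2\Psi(s)/m$. Thus $\Psi_\infty(s)\le54\tau^2$, as claimed. □

**Theorem 3.** Let $p_n$ be unbounded. For every estimator $T$ and every $K$ there is a law $G$ satisfying Conditions A, B and C such that
$$\limsup_{n\to\infty}\ \sup_{X:\ 1\le p\le p_n}\frac{\mathrm{Risk}(T,X,G)}{R(X,G)}\ge K .$$

Proof. Take $g_0$ from Lemma 8, applied with $2K$. Let $g$ be a smooth density as in that lemma, with $\psi'$ bounded, where $\psi=-g'/g$. The density $g_0$ itself qualifies. Let $\varphi$ be the characteristic function of $g$. Fix $\iota>0$, put $I'=I+\iota^2/2$, and take $m,Q,s$ from Lemma 8 with $\varrho=I'/I$. We shall raise the information from $I$ to $I'$ by a perturbation that cannot be detected.

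Let $n\to\infty$ through values with $p_n\ge m$. Put $N=\lfloor n/m\rfloor-1$ and $t=\sqrt{s/(NI)}$. Start with a design of $m$ rows whose column space is $\ker Q$. Add $N$ copies of each row multiplied by $t$, and fill up with zero rows.

Write $e^\circ=(e_1,\dots,e_m)$, and let $e_{jl}$ be the errors of the copies. The residuals are equivalent to $Qe^\circ$, the variables $e_{jl}-te_j$, and the errors of the zero rows. Pitman's risk equals
$$(1+s/I)\ \mathrm{mmse}(e^\circ\mid\text{residuals}).\tag{18}$$
Under $g$, the samples $(e_{jl}-te_j)_l$ form a locally asymptotically normal experiment for $e^\circ$, with information $s$. Bayes risks are lower semicontinuous under convergence of experiments [16]. So the mmse in (18) is at least $\Psi(s)-o(1)$.

Put
$$g_\omega(x)=g(x)\,\frac{1+\iota\omega^{-1}\cos\omega x}{1+\iota\omega^{-1}\varphi(\omega)} .$$
Let $\omega$ run through $\lfloor N^{1/4}\rfloor$ equally spaced points of $[\omega_0,2\omega_0]$, where $\omega_0=\sqrt N/(\log N)^{1/4}$. Under $g$, the product of the likelihood ratios of $g_\omega$ and $g_{\omega'}$ for $n$ errors has mean at most
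$$\exp\big(C\sqrt{\log N}\,|\mathrm{cov}(\cos\omega e_1,\cos\omega'e_1)|\big).$$
Since $\varphi(u)=o(1/u)$, the covariance is $O(N^{-1/5})$ for $\omega\ne\omega'$. The diagonal terms contribute at most $\exp(C\sqrt{\log N})/\lfloor N^{1/4}\rfloor\to0$ to the average over pairs. So the uniform mixture of the $g_\omega^{\otimes n}$ approaches $g^{\otimes n}$ in $\chi^2$ distance. By Assertion 1 and the minimax property of Pitman's estimator for the mixture,
$$\max_\omega\mathrm{Risk}(T,X,g_\omega)\ge(1+s/I)(\Psi(s)-o(1)).\tag{19}$$

If $\omega$ is known, put $\chi(x)=\psi(x)+\iota\sin\omega x$ and use the statistics
$$S_j=N^{-1/2}\sum_l\chi(e_{jl}-te_j).$$
Under $g_\omega$ we have $\mathsf E\cos\omega e_1=(1+o(1))\iota/(2\omega)$, and $\omega t\to0$. Hence, for fixed $x$ and uniformly in $\omega$,
$$\mathsf E\chi(e_1-tx)=-tx(I'+o(1)),\qquad\mathrm{var}\,\chi(e_1-tx)\to I'.$$
By the central limit theorem, $-S/\sqrt{I'}$ converges in law, jointly with $e^\circ$, to $\sqrt{\varrho s}\,e^\circ$ plus an independent standard normal vector. Approximate the Bayes rule of the limit by a bounded continuous function of $Qe^\circ$ and this observation. We obtain
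$$R(X,g_\omega)\le(1+s/I)(\Psi(\varrho s)+o(1)).\tag{20}$$

By (19) and (20), there are arbitrarily large $n$, and values of $\omega$, with
$$\mathrm{Risk}(T,X,g_\omega)>K\,R(X,g_\omega).\tag{21}$$
As $n\to\infty$, $g_\omega/g\to1$ uniformly and $I(g_\omega)\to I'$. The score of $g_\omega$ again has a bounded derivative. If $\varphi>0$, the characteristic function of $g_\omega$ is at least $\varphi/(1+\iota/\omega)$.

Start from $g_0$ and repeat this step with $\iota=1/2,1/4,\dots$. Multiplying a density by a function with values in $[1-\epsilon,1+\epsilon]$ changes all risks for $n$ rows by factors between $(1-\epsilon)^n$ and $(1+\epsilon)^n$. So we can let the sample sizes grow fast enough that all the densities stay between $g_0/2$ and $2g_0$, that they converge, that $\sum\iota/\omega<\infty$, and that each inequality (21) persists for the limit.

The limit has finite Fisher information by lower semicontinuity. Its characteristic function is positive. Its tails are Gaussian, so it is determined by its moments. □

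**Remark 3.** Under Condition B, Theorems 1 and 2 leave open only the sequences with $\limsup p_n/n=2/3$ and $p_n<2n/3$ for all large $n$.
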